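# A Short Proof of the Envelope Formulae for a Bilinear Function over the Halves and Quarters of a Rectangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagonals of a nondegenerate axis-parallel rectangle determine four half-triangles and four quarter-triangles. Linderoth gave the convex and concave envelopes of $xy$ over these triangles and represented the nonlinear ones by second-order cone constraints. We derive all the nonlinear envelopes from one polynomial identity, whose three terms are visibly nonnegative. The proof solves no equations, takes no derivatives, and never tests a nonlinear function for convexity. The cone representations follow in a few more lines.

## 1. Introduction

Branch-and-bound methods for nonconvex quadratically constrained quadratic programs commonly replace a product $xy$ by a new variable $z$ satisfying

$$\operatorname{vex}_\Omega(xy)\le z\le \operatorname{cav}_\Omega(xy),$$

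where $\Omega$ is the current convex domain of $(x,y)$. The *convex envelope* $\operatorname{vex}_\Omega(f)$ is the pointwise supremum of the convex functions lying below $f$ on $\Omega$. The *concave envelope* $\operatorname{cav}_\Omega(f)$ is the pointwise infimum of the concave functions lying above it.

For a rectangle, the envelopes of $xy$ are due to McCormick [11] and Al-Khayyal and Falk [1]. Linderoth [8] branches along the diagonals of the rectangle. His main result [8, Theorems 3–6] gives the envelopes over the resulting triangles, and his Theorems 7–10 put them in conic form. Two of the formulae are implicit in the work of Sherali and Alameddine [12]. We reprove these eight theorems in full, along with the affine envelopes [8, (23)–(26)].

The earlier derivations that we know follow three routes. The first constructs a candidate function and proves it convex. Linderoth interpolates along segments issuing from a corner, finds the interpolant by solving five equations, and appeals to its Hessian. Hijazi [6] describes the envelopes over a box cut by $x\le y$ through perspective functions. Barrera, Moreno, and Muñoz [4] extend interpolation along rays to ray-concave functions, deducing convexity of the interpolant from homogeneity and convexity on facets.

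The second route optimizes over affine underestimators. Locatelli and Schoen [10] use the indefinite Hessian to reduce this problem to the boundary of a polygon, and Locatelli [9] solves the resulting KKT system. Karmarkar and Lucet [7] obtain formulae for general triangles by symbolic computation, and Göß *et al.* [5] extend the KKT analysis to nonconvex polygons. The third route, due to Anstreicher and Burer [3], lifts the triangle to a matrix space and uses the complete positivity of small doubly nonnegative matrices. Several of these results cover more domains than ours.

Our proof borrows the segments of [8], the translation of a corner to the origin as in [4], and the use of supporting planes as in [9, 10]. The simplification is that identity (3) below certifies each plane on the entire triangle at once. It replaces the convexity proof of the first route, and the boundary reduction and optimality conditions of the second. The inequality behind it is classical: it is a case of the Cauchy–Schwarz inequality, and it also follows from the variational formula for the parallel sum $st/(s+t)$ [2]. None of the cited results is used in the proofs.

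Section 2 derives the envelopes, and Section 3 their conic form. The Appendix matches our expressions with those printed in [8].

## 2. Envelopes over Triangles

### 2.1. Corner Coordinates

Let $R=[l_x,u_x]\times[l_y,u_y]$, with $l_x<u_x$ and $l_y<u_y$. Each diagonal cuts $R$ into two right triangles. We call these four triangles *halves* and name them $SE$, $NW$, $SW$, $NE$ after the position of the right angle. The *quarters* are

$$N=NE\cap NW,\quad S=SE\cap SW,\quad E=NE\cap SE,\quad W=NW\cap SW.$$

Fix a half $H$. Let $(a,b)$ be its right-angled corner and $(A,B)$ the opposite corner of $R$. Set

$$s=\frac{x-a}{A-a},\qquad t=\frac{y-b}{B-b},\qquad D=(A-a)(B-b),\qquad L=bx+ay-ab.$$

The four possibilities are as follows.

| $H$ | $(a,b)$ | $(A,B)$ | Quarters in $H$ | Sign of $D$ |
|---|---|---|---|---|
| $SE$ | $(u_x,l_y)$ | $(l_x,u_y)$ | $S,E$ | $-$ |
| $NW$ | $(l_x,u_y)$ | $(u_x,l_y)$ | $N,W$ | $-$ |
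| $SW$ | $(l_x,l_y)$ | $(u_x,u_y)$ | $S,W$ | $+$ |
| $NE$ | $(u_x,u_y)$ | $(l_x,l_y)$ | $N,E$ | $+$ |

Since $(x-a)(y-b)=Dst$, we have

$$xy=L+D\,st. \tag{1}$$

In the coordinates $(s,t)$, the rectangle is the unit square, with diagonals $s+t=1$ and $s=t$. Thus $H$ and its two quarters become

$$\Delta=\{(s,t)\mid s,t\ge0,\ s+t\le1\},\qquad \Delta\cap\{s\ge t\},\qquad \Delta\cap\{s\le t\}. \tag{2}$$

On $\Delta$, define $h(s,t)=st/(s+t)$, with $h(0,0)=0$.

### 2.2. The Envelope Formula

**Theorem 1 (Linderoth [8]; see also Sherali and Alameddine [12]).** *Let $T$ be the half $H$ or either of its quarters. The function*

$$F=L+D\,h(s,t)$$

*is the convex envelope of $xy$ over $T$ if $H\in\{SE,NW\}$, and the concave envelope if $H\in\{SW,NE\}$. Over $H$ itself, the other envelope is $L$.*

Each quarter lies in one half of each kind, so the theorem gives both envelopes over all eight triangles.

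*Proof.* Regard $T$ as one of the sets (2). We first show that $\operatorname{cav}_T(st)=h$.

Write a given point of $T$ as $r(\alpha,\beta)$, where $0\le r\le1$, $\alpha+\beta=1$, and $(\alpha,\beta)\in T$. Here $r$ is the sum of the point's coordinates, and at the origin we take $\alpha=\beta=\tfrac12$. For all $s,t$,

$$\boxed{\ \beta^2s+\alpha^2t-st=s(\beta-t)^2+t(\alpha-s)^2+st(1-s-t).\ } \tag{3}$$

Indeed, the first two terms on the right add up to $\beta^2s+\alpha^2t-2st+st(s+t)$.

The right side of (3) is nonnegative on $\Delta$. Hence the linear function $\beta^2s+\alpha^2t$ is a concave overestimator of $st$ on $T$. Its value at the given point is $r\alpha\beta(\beta+\alpha)=r\alpha\beta$. No concave overestimator $g$ has a smaller value there, because

$$g(r\alpha,r\beta)\ \ge\ r\,g(\alpha,\beta)+(1-r)\,g(0,0)\ \ge\ r\alpha\beta.$$

The envelope at that point is therefore $r\alpha\beta=h(r\alpha,r\beta)$.

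Next, $\operatorname{vex}_\Delta(st)=0$. The zero function is an underestimator, and every convex underestimator is nonpositive at the three vertices, hence on all of $\Delta$.

Finally, envelopes commute with invertible affine changes of variables, addition of affine functions, and multiplication by positive constants. Multiplication by a negative constant exchanges the two envelopes. The theorem now follows from (1) and the signs of $D$ in the table. ∎

*Example 1.* Let $R=[0,1]^2$ and $H=SE=\{0\le y\le x\le1\}$. Then $s=1-x$, $t=y$, $D=-1$, and $L=y$. The convex envelope over each of $SE$, $S$, and $E$ is

$$y-\frac{(1-x)y}{1-x+y}=\frac{y^2}{1-x+y},$$

with value $0$ at $(1,0)$. The planes used in the proof become the valid inequalities

$$xy\ge 2\beta y-\beta^2(1-x+y),\qquad 0\le\beta\le1.$$

## 3. Second-Order Cone Representations

Let $\mathcal K=\{\xi\in\mathbb R^3\mid \xi_1\ge(\xi_2^2+\xi_3^2)^{1/2}\}$. As in [8], we use the standard equivalence

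$$(u+v,\,2w,\,u-v)\in\mathcal K\iff u\ge0,\ \ v\ge0,\ \ w^2\le uv. \tag{4}$$

It holds because $(u+v)^2-(u-v)^2=4uv$, and because $u+v\ge|u-v|$ exactly when $u,v\ge0$.

**Theorem 2 (Linderoth [8]).** *Let $(x,y)\in H$ and $z\in\mathbb R$. Choose $w=s$ or $w=t$, and put*

$$u=w-\frac{z-L}{D},\qquad v=s+t.$$

*The constraint $(u+v,2w,u-v)\in\mathcal K$ is equivalent to $z\ge F(x,y)$ if $H\in\{SE,NW\}$, and to $z\le F(x,y)$ if $H\in\{SW,NE\}$.*

*Proof.* Put $\zeta=(z-L)/D$. For either sign of $D$, the stated inequality between $z$ and $F$ reads $\zeta\le h(s,t)$.

If $v>0$, the right side of (4) is equivalent to $u\ge w^2/v$, that is, to

$$\zeta\le\frac{w(v-w)}{v}=\frac{st}{s+t}.$$

If $v=0$, then $s=t=w=0$, and the right side of (4) says $\zeta\le0=h(0,0)$. ∎

## 4. Conclusions

In corner coordinates, the nonlinear envelopes of $xy$ over the halves and quarters of a rectangle all come from the single function $st/(s+t)$. At each point, a plane bounds the concave envelope of $st$ from above and a chord bounds it from below, and the two values agree. Concavity of the formula is thus a consequence of the proof. The formula persists on the quarters because each quarter contains the chords through its points.

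## Appendix—Expanded Formulae

This appendix only translates notation. At the corner, $F(a,b)=ab$. Elsewhere in $H$, we have $F=q/\ell$, where

$$\ell=D(s+t)=(B-b)x+(A-a)y+2ab-aB-Ab$$

and

$$\begin{aligned}
q&=L\ell+D(x-a)(y-b)\\
&=b(B-b)x^2+a(A-a)y^2+(AB-ab)xy\\
&\quad+b(2ab-aB-AB)x+a(2ab-Ab-AB)y+ab(AB-ab).
\end{aligned}$$

For $H=SW$, these are the polynomials $q_{SW}$ and $l_{SW}$ of [8, Theorem 5]. For $H=SE,NW,NE$, they are $-q_H$ and $-l_H$ in the notation of [8, Theorems 3, 4, 6], so the quotients agree.

For the cone constraints, note that $u=(L+Dw-z)/D$, with

$$L+Ds=Bx+ay-aB,\qquad L+Dt=bx+Ay-Ab.$$

Since $|D|=(u_x-l_x)(u_y-l_y)$, the following choices, together with $v=s+t$, give exactly the variables used in [8].

| $H$ | $w$ | $(u_x-l_x)(u_y-l_y)\,u$ | Statement in [8] |
|---|---|---|---|
| $SE$ | $t$ | $z-l_yx-l_xy+l_xl_y$ | Theorem 7 |
| $NW$ | $s$ | $z-l_yx-l_xy+l_xl_y$ | Theorem 8 |
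| $SW$ | $s$ | $u_yx+l_xy-l_xu_y-z$ | Theorem 9 |
| $NE$ | $t$ | $u_yx+l_xy-l_xu_y-z$ | Theorem 10 |
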